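# Balancing large deviations can fail with one shared input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BOLD algorithm of Chen and Ryzhov learns the optimal static allocation in ranking and selection by sampling wherever the large deviations optimality conditions indicate a shortfall. It was proposed as a template for more general problems. We show that the template can fail when the alternatives share one uncertain input, although the optimality conditions keep their form and remain necessary and sufficient. For each $\varepsilon>0$, we construct a problem with three alternatives, one shared input, and normal and Bernoulli observations, in which BOLD's sampling proportions almost surely attain at most a fraction $\varepsilon$ of the optimal static exponent infinitely often. This follows from a lower bound for all adaptive allocations on that problem: to avoid the loss, an allocation must overrule the balancing logic on a set of stages of positive upper density. In contrast, when all observations are normal with known variances, BOLD converges with any number of shared inputs.

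## 1 Introduction

This paper examines how far a well-known method for ranking and selection can be extended. In the standard problem, a sampling budget is divided among $M$ alternatives in order to identify the one with the largest mean. Glynn & Juneja (2004) characterized the static allocation whose error probability decays at the fastest exponential rate. It satisfies *individual balance* conditions, which equate the error exponents of the suboptimal alternatives, and a *total balance* condition, which sets the share of the best one.

Chen & Ryzhov (2019) showed that these equations can be learned without being solved. Their algorithm, Balancing Optimal Large Deviations (BOLD), samples the apparent best alternative when total balance says that its share is too small. Otherwise it samples the competitor with the smallest estimated exponent. They proved convergence for a broad class of distributions, and suggested that the same logic could serve as a template for other problems with large deviations rate functions. Related schemes have since been analyzed for fixed-confidence selection (Bandyopadhyay et al., 2024) and for selecting the most probable best (Kim et al., 2022).

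Two kinds of limitation are known. The first concerns the target: converging to the optimal static allocation does not give an adaptive procedure the static error exponent (Wu & Zhou, 2018; Degenne, 2023; Goldberger, 2026), and can even force a zero exponent (Li & Wan, 2026). The second concerns the equations: when several alternatives must be selected, it is no longer clear which comparisons should be balanced, which led You et al. (2023) and Qin & You (2023) to work with dual variables. Neither line of work says whether balancing finds the solution when the correct equations are available.

We study this question for alternatives whose values depend linearly on shared inputs, which are sampled from the same budget. Joint allocation of input data and simulation effort has been considered by Wu & Zhou (2017) and Song & Kim (2025), among others. Wang & Zhou (2025) use normal approximations and optimize the two kinds of effort separately. In our model the individual balance conditions are unchanged, and each input adds one total balance condition of the usual form. BOLD therefore extends directly, and we obtain three results about it.

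First, the extension can fail by an arbitrary factor. For every $\varepsilon>0$, there is a problem with three alternatives and one input, and an open set of means, on which the lower limit of its efficiency is at most $\varepsilon$ with probability one. Equal allocation has efficiency at least $1/4$ on the same problem. To our knowledge, this is the first example where balancing fails although the balance equations characterize a unique optimum. It is similar in spirit to the examples of Scarf (1960) for price adjustment and Shapley (1964) for fictitious play.

Second, small changes do not repair the algorithm. On this problem, *every* adaptive allocation, even one that knows the true means, either suffers the same loss or contradicts the balance conditions on a non-vanishing fraction of the stages (Theorem 4.1). Thus a longer initial stage, or any sublinear amount of forced exploration, does not help.

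Third, the failure is invisible under normality. If all observations are normal with known variances, the same algorithm converges for any number of alternatives and inputs (Theorem 4.2).

The scope of the negative result should be kept in mind. Like the guarantee of Chen and Ryzhov, it concerns sampling proportions, and not the error probability of the adaptive procedure. It bounds the lower limit of the efficiency, and not the upper limit. The example mixes normal and Bernoulli distributions, on scales that depend on $\varepsilon$.

## 2 Preliminaries

Section 2.1 introduces the model, and Section 2.2 derives its optimality conditions.

### 2.1 Definitions and notation

There are $M$ alternatives and a finite set $\mathcal S$ of inputs. We call both *sources*. Sampling source $i$ produces an independent observation with mean $\mu_i$. The value of alternative $x$ is
$$v_x=\mu_x+\sum_{s\in\mathcal S}c_{xs}\mu_s,$$
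where the coefficients are known. For instance, $\mu_s$ may be the probability of a disruption and $-c_{xs}$ the loss that it causes to design $x$. Taking $\mathcal S=\emptyset$ gives the standard problem.

**Assumption 2.1.** The values $v_x$ are distinct, and no input has the same coefficient in all of them. Each source is either normal with known variance or Bernoulli with mean in $(0,1)$. At most one alternative is Bernoulli.

This assumption holds throughout. Let $x^*=\arg\max_x v_x$. We call the other alternatives *challengers*, and we call $x^*$ and the inputs *hubs*.

Let $\mathcal F^n$ contain the first $n$ observations and any auxiliary randomization. An adaptive allocation chooses an $\mathcal F^n$-measurable source at each time $n$. We write $N^n$ and $\theta^n$ for the vectors of sample sizes and sample means at that time.

### 2.2 Optimality conditions

Let $I_i(u;\mu_i)$ be the Cramér rate function of source $i$. For a challenger $x$, let $\ell_x$ be the coefficient vector of the linear form $v_x-v_{x^*}=\ell_x\cdot\mu$. By Cramér's theorem, as in Glynn & Juneja (2004), the probability that $x$ appears better than $x^*$ under positive static proportions $\alpha$ has exponent
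$$\Gamma_x(\alpha;\mu)=\min\Big\{\sum_i\alpha_iI_i(u_i;\mu_i):\ \ell_x\cdot u\ge0\Big\},\tag{1}$$
where $u$ ranges over points at which every $I_i$ is finite. This function is concave, nondecreasing and homogeneous of degree one in $\alpha$. Every comparison involves a normal source, so the minimizer $u^x$ is unique and satisfies, for some $t_x>0$,
$$\alpha_iI_i'(u_i^x)=t_x\ell_{xi},\qquad \ell_x\cdot u^x=0,\qquad \frac{\partial\Gamma_x}{\partial\alpha_i}=I_i(u_i^x).\tag{2}$$

Let $\Gamma=\min_{x\ne x^*}\Gamma_x$, and let $\Gamma^*$ be its maximum over the simplex. The optimality conditions are as follows.

- Total balance: for every hub $s$,
$$\Delta_s:=\sum_{x\ne x^*}\frac{I_s(u_s^x)}{I_x(u_x^x)}=1.\tag{3}$$
- Individual balance: for all challengers $x,y$,
$$\Gamma_x=\Gamma_y.\tag{4}$$

When $\mathcal S=\emptyset$, these are conditions (8)–(9) of Chen & Ryzhov (2019).

**Lemma 2.1.** *A positive probability vector maximizes $\Gamma$ if and only if it satisfies (3)–(4). In that case it is the only maximizer.*

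The *efficiency* of an adaptive allocation at time $n$ is
$$\mathrm{eff}^{\,n}=\Gamma(N^n/n;\mu)/\Gamma^*.$$
It tends to 1 if the proportions converge to a solution of (3)–(4). By monotonicity, equal proportions over $d$ sources have efficiency at least $1/d$.

## 3 BOLD with shared inputs

Let $\Delta_s^n$ and $\Gamma_x^n$ be the above quantities evaluated at $(N^n,\theta^n)$. Here hubs and challengers are defined relative to the *leader*, the alternative with the largest estimated value. Figure 1 states the extended algorithm.

> **Step 0:** Sample every source once, and sample each Bernoulli source until both outcomes have appeared.
>
> **Step 1:** Find the leader and compute all $\Delta_s^n$ and $\Gamma_x^n$.
>
> **Step 2:** If $\max_s\Delta_s^n>1$, sample a hub attaining the maximum. Otherwise, sample a challenger with the smallest $\Gamma_x^n$.
>
> **Step 3:** Update the estimates and go to Step 1.

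*Figure 1: BOLD with shared inputs.*

With several hubs, the total balance conditions can disagree about whether a hub needs a sample. Figure 1 resolves this in favor of the hubs, but one could also require unanimity, take an average, or randomize. The following definition allows all of these choices.

**Definition 3.1.** The decision at time $n$ is *balancing* if the quantities in Step 1 are defined, and either

(a) it samples a hub with the largest $\Delta_s^n$, and this value is at least 1; or

(b) it samples a challenger with the smallest $\Gamma_x^n$, and $\Delta_s^n\le1$ for at least one hub.

Let $V^n$ be the number of non-balancing decisions before time $n$.

Without shared inputs, BOLD's decision is the only balancing one, apart from ties. Under Figure 1, all decisions after Step 0 are almost surely balancing.

## 4 Theoretical analysis

Section 4.1 constructs the example. Section 4.2 shows that an efficient allocation that mostly balances must keep its two total balance sums extremely close together. Section 4.3 shows that sampling noise makes this impossible. Section 4.4 treats normal distributions. Lemmas are proved in the Appendix, and all norms are maximum norms.

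### 4.1 Construction of the example

Fix $\varepsilon\in(0,1)$, and let $I(u;p)$ be the Bernoulli rate function. Choose $\eta\in(0,1/8]$ so small that
$$\beta:=I(3/4-\eta;\,3/4)\le\varepsilon/12,$$
and put $\sigma=\eta/4$. For a large $K$, to be chosen later, take alternatives $1,2,3$ and an input $0$, with
$$v_1=\mu_1-\mu_0/K,\qquad v_2=\mu_2-K\mu_0,\qquad v_3=\mu_3.$$
Sources $0$ and $3$ are Bernoulli. Sources $1$ and $2$ are normal, with standard deviations $\sigma/K$ and $\sigma$.

A change of notation reveals a symmetry. Multiply the observations of source 1 by $K$, which changes none of the quantities in (3)–(4). Call source 3 *hub 1* and source 0 *hub 2*. Write parameter vectors, including $\mu$ and $\theta^n$, as $(p_1,p_2,\nu_1,\nu_2)$, with the hubs listed first. We work near
$$\theta^\circ=(3/4,\ 3/4,\ 3/4-\eta,\ 3/4-\eta),$$
where alternative 3 is the best. For $x\in\{1,2\}$, let $y=3-x$. Then challenger $x$ overtakes alternative 3 exactly when
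$$\nu_x\ge Kp_x+p_y.$$

Denote the sample sizes of the hubs by $m_1,m_2$, and those of the challengers by $N_1,N_2$. Put $k_x=N_x/m_y$ and $r_x=m_y/m_x$. Define
$$h(\gamma,p)=\frac{pe^{-\gamma}}{1-p+pe^{-\gamma}},\qquad J(\gamma,p)=I(h(\gamma,p);p),\qquad A(p)=-\log(1-p).$$
Then $\partial_\gamma h=-h(1-h)$ and $\partial_\gamma J=\gamma h(1-h)$, and $J$ increases from $0$ to $A(p)$ on $\gamma\ge0$.

By (2), the minimizer for comparison $x$ puts hub $y$ at $h(\gamma,p_y)$ and hub $x$ at $h(K\gamma r_x,p_x)$, where $\gamma>0$ is the unique root of
$$\nu_x+\sigma^2\gamma/k_x=h(\gamma,p_y)+Kh(K\gamma r_x,p_x).\tag{5}$$
The challenger's rate function at the minimizer equals $1/\lambda_x$, where $\lambda_x=2k_x^2/(\sigma^2\gamma^2)$. Setting
$$f_x=\lambda_xJ(K\gamma r_x,p_x),\qquad g_x=\lambda_xJ(\gamma,p_y),\qquad G_x=J(\gamma,p_y)+k_x/\lambda_x,$$
we obtain, for hub $x$ and challenger $x$ respectively,
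$$\Delta_x=f_x+g_y,\qquad \Gamma_x=m_xJ(K\gamma r_x,p_x)+m_yG_x.\tag{6}$$

A bar will denote the quantity obtained by deleting the last term of (5) and replacing $J(K\gamma r_x,p_x)$ by $A(p_x)$. At $\theta^\circ$, this gives functions $\bar f,\bar g,\bar G$ of $k_x$ alone, and we write $A=\log4$.

**Lemma 4.1.**

(a) *As $K\to\infty$, the functions $f_x,g_x,\Gamma_x$ and their first derivatives converge to their barred versions. The convergence is uniform for sample sizes in a compact subset of $(0,\infty)^4$ and parameters near $\theta^\circ$.*

(b) *At $\theta^\circ$, the functions $\bar f$, $\bar g$ and $\bar f-\bar g$ are positive and have positive derivatives. Moreover, $\bar f(0+)<1/4$, $\bar f(\infty)=\infty$ and $0<\bar G\le\beta$.*

(c) *At $\theta^\circ$, we have $\partial\bar f_x/\partial\nu_x>0>\partial\bar g_x/\partial\nu_x$.*

Informally, part (b) explains the failure. For large $K$, a sample of hub 1 lowers $k_2$, and so lowers $\Delta_2$ by more than $\Delta_1$. Serving the hub that appears needier makes it appear needier still, relative to the other hub.

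### 4.2 Behavior of efficient allocations

We first confine the sampling proportions to a region that does not depend on $K$. Put $a=\varepsilon/12$.

**Lemma 4.2.** *There is $b\in(0,1/4)$, depending only on $\varepsilon$, such that the following holds for all large $K$ and all $\mu$ in a neighborhood of $\theta^\circ$. Almost surely, if $\liminf_n\mathrm{eff}^{\,n}>\varepsilon$ and $\limsup_nV^n/n<a/2$, then every source has at least $bn$ samples for all large $n$.*

The proportions are determined by
$$z=(\log k_1,\ \log k_2,\ \log(m_1/m_2)).$$
When they are all at least $b$, this vector lies in the cube $\mathcal Z=[\log b,-\log b]^3$. Let $D=\log(\Gamma_1/\Gamma_2)$ and $F(z,\theta)=(\Delta_1,\Delta_2,D)$, and write $F^n=F(z^n,\theta^n)$. The barred version of $F$ at $\theta^\circ$ is
$$\bar F(z)=\left(\bar f(k_1)+\bar g(k_2),\ \ \bar f(k_2)+\bar g(k_1),\ \ \log\frac{Ae^{z_3}+\bar G(k_1)}{A+e^{z_3}\bar G(k_2)}\right).\tag{7}$$

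Put $L=(4/b)^4$. Given $\delta>0$, call time $n$ *forward $E$-calm* if
$$\big\|(F^j-F^n)-(\bar F(z^j)-\bar F(z^n))\big\|+\frac{|V^j-V^n|}{n}\le\delta\,|\log(j/n)|+E\tag{8}$$
for all integers $j\in[n,Ln]$. Call it *backward $E$-calm* if (8) holds for all integers $j\in[n/L,n]$. Finally, let $d^n$ be the distance from $1$ to the interval with endpoints $\Delta_1^n$ and $\Delta_2^n$.

The next lemma is deterministic, and is the core of the argument.

**Lemma 4.3.** *There are $\delta>0$ and $C\ge1$, depending only on $\varepsilon$, with the following property. Suppose that, at all times $j\in[n/L,Ln]$, alternative 3 is the leader, $F^j$ is defined, and every source has at least $bj$ samples. Let $1/n\le E\le b/8$.*

(a) *If $n$ is backward $E$-calm, then $d^n\le CE$.*

(b) *If $n$ is forward $E$-calm and $d^n\le E$, then $|\Delta_1^n-\Delta_2^n|\le CE$.*

The idea behind (b) is that balancing decisions cannot close a gap between $\Delta_1$ and $\Delta_2$. Only the errors in (8) can do so, and the gap must close before the neglected hub receives its next balancing sample. As in Chen & Ryzhov (2019), the proof controls the waiting times between samples of each source.

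### 4.3 Lower bound for adaptive allocations

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, there are $K$, $\rho>0$ and an open neighborhood $\mathcal O$ of $\theta^\circ$ such that the problem of Section 4.1 has the following properties for every $\mu\in\mathcal O$.*

(i) *Conditions (3)–(4) have exactly one solution in the positive simplex, and it is the optimal static allocation.*

(ii) *Every adaptive allocation satisfies, with probability one,*
$$\liminf_{n\to\infty}\mathrm{eff}^{\,n}\le\varepsilon\qquad\text{or}\qquad\limsup_{n\to\infty}\frac{V^n}{n}\ge\rho.$$

**Proof.** *Choice of the instance.* Take $b,\delta,C$ from Lemmas 4.2 and 4.3. By Lemma 4.1, we can choose a large $K$ and a closed ball $U$ centered at $\theta^\circ$ such that Lemma 4.2 applies and, on $\mathcal Z\times U$,
$$\|\nabla_zF-\nabla\bar F\|\le\frac{\delta b}{4},\qquad \frac{\partial\Delta_x}{\partial\nu_x}\ge c_1>0,\qquad \frac{\partial\Delta_y}{\partial\nu_x}\le0.\tag{9}$$
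The first norm is the operator norm. Let $C_1$ be a Lipschitz constant for $F$ on this set.

At $\theta^\circ$, symmetric sample sizes satisfy (4) and give $\Delta_1=\Delta_2$. For large $K$, Lemma 4.1 shows that this common value is below 1 for one choice of $k_1=k_2$ and above 1 for another. Hence (3)–(4) have a positive solution, which is the unique maximizer by Lemma 2.1.

On a small sphere around this solution, within the simplex, $\Gamma$ is strictly smaller than at the center. This remains true for nearby $\mu$, so concavity gives a positive maximizer for those $\mu$ as well. Lemma 2.1 then proves (i) on a neighborhood $\mathcal O$, which we take within half the radius of $U$.

Fix $\zeta\in(0,1)$, smaller than half the radius of $U$, such that $(2C_1/b+L)\zeta\le\delta/2$. The constant $\rho\le a/2$ is chosen last, and no other constant depends on it.

*Conditioning.* Suppose that (ii) fails. By Lemma 4.2 and the law of large numbers, there is $n_0$ for which the event
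$$\mathcal E=\{\text{for all }n\ge n_0:\ \text{all sample sizes are at least }bn,\ \ V^n\le\rho n,\ \ \|\theta^n-\mu\|\le\zeta\}$$
has positive probability. By Lévy's zero–one law, there are $n_1\ge n_0$ and $H\in\mathcal F^{n_1}$ with $P(H)>0$ and $P(\mathcal E\mid H)\ge1-\rho$. All probabilities below are conditional on $H$.

Let $T$ be a large integer, with $bT\ge Ln_1$. Let $n$ be uniform on the integers in $[bT,T)$, independently of everything else.

*Non-balancing decisions.* Call a time $n$ *regular* if $|V^j-V^n|\le\zeta|j-n|$ for all $j\le Ln$. Every irregular time up to $T$ is an endpoint of an interval $[j,j']\subset[0,LT]$ with $V^{j'}-V^j>\zeta(j'-j)$. Choose a subfamily of these intervals with the same union that covers no point more than twice. On $\mathcal E$, its total length is at most $2\rho LT/\zeta$, so it contains at most $4\rho LT/\zeta$ integers.

Let $\mathcal B$ be the event that $\mathcal E$ fails or that one of $n,n+1$ is irregular. It follows that
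$$P(\mathcal B)\le(1+16L/\zeta)\rho.\tag{10}$$

*Sampling noise.* For $j<j'$, let $S(j,j')$ be the vector of sums of the centered observations collected from each source at times $j,\dots,j'-1$. Call $n$ *forward quiet* if $\|S(n,j)\|\le\zeta(j-n)+R$ for all $j>n$. Call it *backward quiet* if $\|S(j,n)\|\le\zeta(n-j)+R$ for all $j\in[n/L,n)$.

The increments of $S$ are conditionally sub-Gaussian with parameter 1. Thus, each property fails with probability at most
$$\sum_{l\ge1}8\exp\!\Big(-\frac{(\zeta l+R)^2}{2l}\Big)\le\frac b{16},$$
once $R$ is large. In the forward case, this also holds conditionally on $\mathcal F^n$.

For $j<j'$ and any source $i$,
$$N_i^{j'}(\theta_i^{j'}-\theta_i^j)=S_i(j,j')-(N_i^{j'}-N_i^j)(\theta_i^j-\mu_i).$$
On $\mathcal E$, quietness in either direction therefore gives, for $j$ in that direction,
$$\|\theta^j-\theta^n\|\le\frac{2\zeta}{b}|\log(j/n)|+\frac R{bn}.$$
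We also have $\|z^j-z^n\|\le(2/b)|\log(j/n)|$, and regularity gives $|V^j-V^n|/n\le\zeta L|\log(j/n)|$. Combining these bounds with (9) and the choice of $\zeta$ yields
$$\text{on }\mathcal E,\text{ a regular, quiet time }n\text{ is }(R_1/n)\text{-calm in the same direction,}\tag{11}$$
where $R_1=\max\{1,C_1R/b\}$.

*Total balance is often almost exact.* On $\mathcal E$, the challengers receive at least $bT/2$ samples during $[bT,T)$. So a challenger is sampled at time $n$ with probability at least $b/4$. Take $\rho$ small enough that (10) is at most $b/16$. Then, with probability at least $b/16$, a challenger is sampled, $\mathcal B$ does not occur, and $n$ is quiet in both directions.

On this event, (11) and the two parts of Lemma 4.3 give
$$|\Delta_1^n-1|\le R_2/n,\qquad|\Delta_2^n-1|\le R_2/n,\tag{12}$$
where $R_2=2C^2R_1$. Let $\mathcal G$ be the event that a challenger is sampled at time $n$ and (12) holds. Then $P(\mathcal G)\ge b/16$, and $\mathcal G$ is determined by $n$ and $\mathcal F^n$.

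*One observation destroys this balance.* On $\mathcal G$, let $x$ be the challenger sampled. Consider the further event that its observation exceeds its true mean by at least a constant $w$, and that $n+1$ is forward quiet. This has conditional probability at least $q/2$, where $q=P(\mathcal N(0,\sigma^2)\ge w)>0$. We claim that, for a suitable $w$, it forces $\mathcal B$.

Suppose that $\mathcal B$ does not occur. The estimate of $\nu_x$ rises by at least $(w-1)/(2n)$, while $z$ moves by at most $1/(bn)$. With $R_3=R_2+C_1/b$, (9) and (12) give
$$\Delta_x^{n+1}\ge1+\frac{c_1(w-1)/2-R_3}{n},\qquad \Delta_y^{n+1}\le1+\frac{R_3}{n}.$$
Choose $w$ so that $c_1(w-1)/2>(C+2)R_3$, and put $E=R_3/n$. Then $d^{n+1}\le E$ and $\Delta_x^{n+1}-\Delta_y^{n+1}>CE$. But $n+1$ is forward $E$-calm by (11), which contradicts Lemma 4.3(b).

Consequently, $P(\mathcal B)\ge qb/32$. This contradicts (10) when $\rho$ is small enough. $\square$

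**Corollary 4.1.** *On the instances of Theorem 4.1, any allocation that follows Steps 1–2 of Figure 1 at all but $o(n)$ of the first $n$ stages has $\liminf_n\mathrm{eff}^{\,n}\le\varepsilon$ almost surely. In particular, its proportions converge to the optimal allocation with probability zero.*

**Proof.** Such an allocation has $V^n=o(n)$. $\square$

The loss is not confined to isolated budgets. Sample sizes never decrease, so $\mathrm{eff}^{\,j}\le(n/j)\,\mathrm{eff}^{\,n}$ for $j\le n$. Applying the corollary with $\varepsilon^2/2$ in place of $\varepsilon$ gives infinitely many $n$ for which the efficiency is at most $\varepsilon$ throughout $[\varepsilon n,n]$.

### 4.4 Normal sampling distributions

We return to the general notation of Section 2. The next proof treats the squared sample sizes of the challengers as dual weights on the comparisons. Dual formulations of allocation problems are also used by Qin & You (2023) and Zhou et al. (2024).

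**Theorem 4.2.** *Let Assumption 2.1 hold with all sources normal. Under Figure 1, $N^n/n$ converges almost surely to the optimal static allocation $\alpha^*$.*

**Proof.** Let $\sigma_i^2$ be the variances. Relative to the current leader, define
$$\tau_x(N)=\sum_i\frac{\ell_{xi}^2\sigma_i^2}{N_i},\qquad w_x=\frac{N_x^2}{\sigma_x^2},\qquad R_i=\sigma_i\Big(\sum_x\ell_{xi}^2w_x\Big)^{1/2},$$
where $x$ ranges over the challengers. From (2), $\Gamma_x=(\ell_x\cdot\theta)^2/(2\tau_x)$ and $\Delta_s=(R_s/N_s)^2$. Also, $R_x=N_x$ for each challenger. Since $\Gamma$ vanishes on the boundary of the simplex, $\alpha^*$ is positive.

We first prove consistency. Each $\theta_i^n$ converges, either to $\mu_i$ or to an average of finitely many observations. There are countably many such combinations, and in each of them the limiting estimated values are almost surely distinct. Hence the leader is eventually constant, and the estimated gaps have positive limits.

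A hub is sampled only when $N_s<R_s$, so some challenger $x$ is sampled infinitely often. At those times, $N_s\ge R_s\ge\sigma_s|\ell_{xs}|N_x/\sigma_x$ for every hub, whence $\tau_x=O(1/N_x)$. Since $\Gamma_x^n\le\Gamma_y^n$ and $\tau_y\ge\sigma_y^2/N_y$, we have $N_x=O(N_y)$ for every challenger $y$. Thus all $R_i$ and all $N_i$ diverge, and $\theta^n\to\mu$.

Each $R_s$ changes only when a challenger is sampled, and then increases by $O(1)$. Hubs are sampled only when $N_s<R_s$, and challengers only when $N_s\ge R_s$ for all hubs. Therefore $N_i=R_i+O(1)$. Define
$$\Phi=\sum_iR_i=n+O(1),\qquad Q=\sum_i\frac{R_i^2}{\alpha_i^*}=\sum_xw_x\tau_x(\alpha^*).$$
Then $\partial\Phi/\partial w_x=\tau_x(R)/2$ and $\partial Q/\partial w_x=\tau_x(\alpha^*)$.

When $x$ is sampled, it has the smallest estimated exponent, so
$$\Gamma_x(N^n;\mu)\le(1+o(1))\,n\Gamma^*\le(1+o(1))\,n\Gamma_x(\alpha^*;\mu).$$
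It follows that $\tau_x(\alpha^*)\le(1+o(1))\Phi\,\tau_x(R)$. Hence each increment of $Q$ is at most $1+o(1)$ times the corresponding increment of $\Phi^2$, and $\limsup Q/\Phi^2\le1$. The identity
$$\frac Q{\Phi^2}=1+\sum_i\frac{(R_i/\Phi-\alpha_i^*)^2}{\alpha_i^*}$$
now gives $R/\Phi\to\alpha^*$, and so $N^n/n\to\alpha^*$. $\square$

## 5 Conclusion

Chen and Ryzhov proved that balancing works for general distributions with one total balance condition. Theorem 4.2 shows that it also works for normal distributions with several. Theorem 4.1 shows that these two kinds of generality cannot be combined: with just two total balance conditions, no positive fraction of the optimal static exponent can be guaranteed, even after a sublinear number of corrections. Deriving the correct balance equations for a new problem therefore does not justify a balancing algorithm, and neither does an analysis under normality. It remains open whether balancing can be arbitrarily inefficient at *all* large budgets.

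## 6 Appendix: proofs

### 6.1 Proof of Lemma 2.1

Suppose that $\alpha$ satisfies (3)–(4), and put $\lambda_x=1/I_x(u_x^x)$. Then $\sum_x\lambda_xI_i(u_i^x)=1$ for every source $i$. Since $u^x$ is feasible in (1), every probability vector $\alpha'$ satisfies
$$\Gamma(\alpha')\sum_x\lambda_x\le\sum_x\lambda_x\Gamma_x(\alpha')\le\sum_i\alpha_i'\sum_x\lambda_xI_i(u_i^x)=1.$$
Equality holds at $\alpha$, so $\alpha$ is optimal.

If another maximizer exists, averaging it with $\alpha$ gives a positive maximizer $\alpha'\ne\alpha$. Equality above implies that each $u^x$ is also the minimizer for $\alpha'$. By (2), $\alpha_i'/\alpha_i$ is then constant over the sources in each comparison. Every source occurs in some comparison and $x^*$ occurs in all, so $\alpha'=\alpha$, a contradiction.

Conversely, at a positive maximizer, the KKT conditions give multipliers $\lambda_x\ge0$ which can be scaled so that $\sum_x\lambda_x\nabla\Gamma_x=(1,\dots,1)$. Coordinate $x$ gives $\lambda_x=1/I_x(u_x^x)>0$. Complementary slackness then gives (4), and the hub coordinates give (3). $\square$

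### 6.2 Proof of Lemma 4.1

(a) The root of (5) is at least the barred root $\bar\gamma$, which is bounded away from zero on the given set. For $\gamma$ and $r_x$ bounded away from zero, the terms $Kh(K\gamma r_x,p_x)$ and $A(p_x)-J(K\gamma r_x,p_x)$ tend to zero exponentially in $K$, locally uniformly and together with their first derivatives. The difference of the two sides of (5) has $\gamma$-derivative at least $\sigma^2/k_x$. So the roots converge, and implicit differentiation shows that their derivatives converge too. The claim follows from the formulas for $f_x,g_x,\Gamma_x$.

(b) Write $\nu=3/4-\eta$, $h=h(\bar\gamma,3/4)$ and $J=J(\bar\gamma,3/4)$. The barred equation reads $k=\sigma^2\bar\gamma/(h-\nu)$. As $k$ runs over $(0,\infty)$, the root $\bar\gamma$ increases with positive derivative, and $h$ decreases from $3/4$ to $\nu\ge5/8$. In particular, $\bar\gamma<\log(9/5)<1$ and $J\le\beta<1/12$.

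The quantity $\bar\lambda=2\sigma^2/(h-\nu)^2$ increases from $1/8$ to infinity. This proves the claims about $\bar f=A\bar\lambda$ and $\bar g=J\bar\lambda$. Next,
$$\frac{d}{d\bar\gamma}\log(\bar f-\bar g)=h(1-h)\Big(\frac2{h-\nu}-\frac{\bar\gamma}{A-J}\Big)>0,$$
since the first fraction is at least 16 and the second is less than 1. Finally,
$$\bar G(k)=\min_u\Big\{I(u;3/4)+\frac{k(u-\nu)^2}{2\sigma^2}\Big\}\in(0,\beta].$$

(c) At fixed $k$, the root $\bar\gamma$ has negative derivative in $\nu$. Hence $\bar f=2Ak^2/(\sigma^2\bar\gamma^2)$ has positive derivative in $\nu$. Since $h>1/2$, the product $h(1-h)$ is increasing in $\gamma$ on $[0,\bar\gamma]$. Integrating $\partial_\gamma J=\gamma h(1-h)$ gives $2J<\bar\gamma\,\partial_\gamma J$. So $J/\bar\gamma^2$ has positive derivative in $\bar\gamma$, and $\bar g=(2k^2/\sigma^2)J/\bar\gamma^2$ has negative derivative in $\nu$. $\square$

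### 6.3 Proof of Lemma 4.2

Since $A/4>1/3$, applying Lemma 4.1(a) to equal proportions gives $\Gamma^*\ge1/3$ for large $K$ and $\mu$ near $\theta^\circ$. In (1), it is feasible to move hub $x$ to $0$ and hub $y$ to $\nu_x$. Hence
$$\Gamma_x(N^n;\mu)\le m_xA(p_x)+m_yI(\nu_x;p_y)\le2m_x+2\beta n.$$
Thus $\mathrm{eff}^{\,n}>\varepsilon$ implies $m_1,m_2\ge an$. Moving only the challenger gives $\Gamma_x=O(N_x)$ for fixed $K$, so $N_x\to\infty$. On the event in the lemma, it follows that $\theta^n\to\mu$, and that $r_1,r_2\in[a,1/a]$ eventually.

Fix $k_0$ with $\bar f(k_0)<1/4$. We claim that, for large $K$, parameters near $\theta^\circ$, and $r_x\in[a,1/a]$,
$$k_x\le k_0\ \Longrightarrow\ f_x,g_x<1/4,\qquad\qquad k_x\ge k_0\ \Longrightarrow\ f_x\ge2g_x.\tag{13}$$

In (5), increasing $k_x$ increases $\gamma$ and decreases $\sigma^2\gamma/k_x$. So $f_x$ and $g_x$ increase with $k_x$, and the first implication follows from Lemma 4.1 at $k_0$. For $k_x\ge k_0$, the root $\gamma$ is bounded away from zero. Hence, uniformly as $K\to\infty$, we have $J(K\gamma r_x,p_x)\to A(p_x)$ and, by (5), $h(\gamma,p_y)\ge\nu_x-o(1)$. Eventually $J(K\gamma r_x,p_x)>1$ and $J(\gamma,p_y)\le2\beta<1/2$, which proves the second implication.

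Suppose that hub $x$ receives a balancing sample at a late time, so that $\Delta_x\ge\max\{1,\Delta_y\}$. If $k_x\le k_0$, then (6) and (13) give $g_y>3/4$, so $k_y>k_0$. But then
$$\Delta_y\ge f_y\ge2g_y>g_y+1/4>\Delta_x,$$
a contradiction. So $k_x>k_0$ at every such time.

For large $n$, hub $x$ has received at least $an/2$ balancing samples, the last at some time $j\ge an/2-1$. Therefore $N_x^n\ge k_0m_y^j\ge k_0a^2n/3$. Take $b=\min\{a,k_0a^2/3\}$. $\square$

### 6.4 Proof of Lemma 4.3

All implied constants depend only on $\varepsilon$, and in particular not on $\delta$ or $K$. We require $\delta\log L\le b/8$. By (8), the relevant one of the windows $[n/L,n)$ and $[n,\lfloor Ln\rfloor)$ then contains at most $bn/4$ non-balancing decisions.

A sample of challenger $x$ raises $z_x$, a sample of hub $y$ lowers it, and no other sample affects it. Each such change has size $\Theta(1/n)$. If $z_1,z_2$ change by $\xi_1,\xi_2$ between two times, then the first two coordinates of (7) change by
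$$\varphi_1\xi_1+\psi_2\xi_2\qquad\text{and}\qquad\psi_1\xi_1+\varphi_2\xi_2.\tag{14}$$
Here $\varphi_x$ and $\psi_x$ are averages, over the same interval, of the derivatives of $\bar f$ and $\bar g$ with respect to $\log k$. By Lemma 4.1(b), the numbers $\varphi_x$, $\psi_x$ and $\varphi_x-\psi_x$ lie between two positive constants. Since $\bar G\le\beta<A$, the same is true of the $z_3$-derivative of the last coordinate of (7).

**Part (a).** Every source is sampled at least $bn-\lceil n/L\rceil>bn/4$ times in $[n/L,n)$, so it receives a balancing sample there. Let $j<n$ be the last time that a challenger does. Then $\min_x\Delta_x^j\le1$.

Put $u=\delta\log(n/j)+E$. All but at most $nu+1$ of the decisions in $[j,n)$ sample hubs. By (8) and (14), for both $x$ and some constant $c>0$,
$$\Delta_x^n\le\Delta_x^j-c\,(n-j)/n+O(u).$$
Since $\log(n/j)\le L(n-j)/n$, a small enough $\delta$ gives $\min_x\Delta_x^n\le1+O(E)$. The same argument, applied to the last balancing sample of a hub, gives $\max_x\Delta_x^n\ge1-O(E)$.

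**Part (b).** For $0<t\le\log L$, let $W(t)$ be the set of integers in $[n,ne^t]$. Consider the following statement.

> $\mathcal P(t)$: for every $j\in W(3t/4)$, every source receives a balancing sample at some time in $[j,je^{t/4}]$.

The statement $\mathcal P(\log L)$ holds. Indeed, each source receives at least $b\lfloor4j/b\rfloor-j\ge2n$ samples between times $j$ and $\lfloor4j/b\rfloor$, and these cannot all be non-balancing.

Assume $\mathcal P(t)$, and put $u=\delta t+E$. Between any two times in $W(t)$, the changes in $F$ and $\bar F$ differ by $O(u)$. A single decision, or all the non-balancing decisions together, change each log sample size by $O(u)$.

*Step 1: on $W(t)$, $\min_x\Delta_x\le1+O(u)$ and $\max_x\Delta_x\ge1-O(u)$.* Given $j$, take the last time $j_0\in[n,j]$ at which $\min_x\Delta_x\le1+E$. It exists because $d^n\le E$. Strictly between $j_0$ and $j$, every balancing decision samples a hub. So $z_1$ and $z_2$ rise by at most $O(u)$, and (14) gives the first bound. The second is symmetric.

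*Step 2: on $W(3t/4)$, $|\Delta_1-\Delta_2|=O(u)$.* By symmetry, suppose that $\Delta_1^j\ge\Delta_2^j$. Let $j'\ge j$ be the first time that hub 2 receives a balancing sample. Then $j'\in W(t)$ and $\Delta_1^{j'}\le\Delta_2^{j'}$.

Since $z_1=\log(N_1/m_2)$, the change from $j$ to $j'$ satisfies $\xi_1\ge-O(u)$. Step 1 gives $\Delta_1^j\ge1-O(u)$ and $\Delta_1^{j'}\le1+O(u)$. By (14), this forces $\xi_2\le O(u)$. The change in $\Delta_1-\Delta_2$ is therefore at least
$$(\varphi_1-\psi_1)\xi_1-(\varphi_2-\psi_2)\xi_2-O(u)\ge-O(u).$$
As $\Delta_1-\Delta_2$ is nonpositive at time $j'$, it is at most $O(u)$ at time $j$.

*Step 3: $z_1$ and $z_2$ vary by $O(u)$ on $W(3t/4)$.* By Steps 1 and 2, both $\Delta_x$ equal $1+O(u)$ there. The linear map (14) has determinant $\varphi_1\varphi_2-\psi_1\psi_2$, which is bounded away from zero.

*Step 4: $z_3$ varies by $O(u)$ on $W(t/2)$.* Let $j\in W(t/2)$, and suppose that $D^j\le0$. Let $j'\ge j$ be the first time that challenger 2 receives a balancing sample. Then $j'\in W(3t/4)$ and $D^{j'}\ge0$.

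Between these times, both $\log N_2$ and $z_2=\log(N_2/m_1)$ change by $O(u)$. So $\log m_1$, and hence $z_3$, rises by at most $O(u)$. By Step 3 and (7), $D^{j'}\le D^j+O(u)$, and thus $|D^j|=O(u)$. The case $D^j\ge0$ is symmetric. Now $D$, $z_1$ and $z_2$ all vary by $O(u)$ on $W(t/2)$, so $z_3$ does too.

*Step 5: shortening the window.* By Steps 3 and 4, the logarithm of each sampling proportion varies by $O(u)$ on $W(t/2)$. Hence there is a constant $C'$ such that, if $j,j'\in W(t/2)$ and some source receives no balancing sample in $[j,j')$, then $\log(j'/j)\le C'u$.

Require $\delta\le1/(16(C'+1))$. If $t>E/\delta$, then $u<2\delta t$, and so $(C'+1)u<t/8$. For $j\in W(3t/8)$, the time $j'=\lfloor je^{t/8}\rfloor$ lies in $W(t/2)$ and satisfies
$$\log(j'/j)\ge t/8-1/n>C'u.$$
Therefore $\mathcal P(t/2)$ holds.

Starting from $t=\log L$ and halving as long as $t>E/\delta$, we obtain $\mathcal P(t)$ for some $t\le E/\delta$. For this $t$ we have $u\le2E$, and Step 2 at time $n$ gives $|\Delta_1^n-\Delta_2^n|=O(E)$. $\square$
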